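# FIXED-EFFECT REGRESSIONS ON SAMPLED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies least-squares estimation of differences of fixed effects when the links of a network are drawn independently of one another and of the regression errors. The link probabilities are arbitrary, and any slope coefficients are taken as known. Let $\delta$ be the largest effective resistance in the expected network. If $\delta\to0$, the variance of any given difference under uncorrelated homoskedastic errors is asymptotically equal to the variance computed from the expected network. The error bound depends on $\delta$ alone. It involves neither the number of vertices nor a spectral gap, and it covers samples too sparse to be connected. With normal errors, $\delta\to0$ is also necessary for any method to estimate each difference consistently. When $\delta\to0$ and the errors are independent and satisfy standard moment bounds, the Poisson pairs bootstrap is valid, and splitting the sample into a fixed number of folds costs no precision.

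## 1 Introduction

The network on which a fixed-effect regression is run is often a sample. Abowd, Kramarz and Margolis (1999) connect firms through a small fraction of the French workforce, and occupational networks are built from household surveys. Researchers then thin these networks further. They drop movers to gauge limited-mobility bias (Andrews, Gill, Schank and Upward 2012), and they split the data at random to obtain independent estimates (see Kline 2025 for references). Each of these operations can break the graph apart.

Jochmans and Weidner (2019) show how precision depends on the structure of a given connected graph. Their bounds use its degrees and the second-smallest eigenvalue, $\lambda_2$, of its normalized Laplacian. This leaves open which populations and sampling rates produce an informative graph. Conditions on the observed graph are of limited help here, because a sparse sample has isolated vertices and poorly attached fragments even when the population is very well connected.

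The standard tool for passing from a population to a sample is matrix concentration (Spielman and Srivastava 2011; Tropp 2012). It approximates the whole Laplacian, and for that it needs expected degrees that outgrow $\log n$, where $n$ is the number of vertices. Results for sparser graphs concern regularized matrices and estimators (Le, Levina and Vershynin 2017; He and Robin 2026) or special graphs, such as the complete graph (Grimmett and Kesten 1984). Percolation theory gives general conditions for an infinite component to survive sampling (Easo, Severo and Tassion 2025; Hartarsky, Severo and Teixeira 2026). On transient transitive graphs it also shows that resistances to infinity stay finite (Hutchcroft 2023; Diskin et al. 2026). Inference requires the value of the resistance.

We determine this value, to first order, for any network with independent links in which the largest effective resistance of the expected network, $\delta$, is small. For every pair of vertices, the ratio of the resistance in the expected network to that in the sample differs from one by at most $C\delta^{1/5}$ in mean. The constant $C$ is universal. Expected degrees may therefore diverge arbitrarily slowly, and $\lambda_2$ may vanish. With normal errors the condition $\delta\to0$ is necessary and sufficient for each difference of two effects to be consistently estimable.

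The bound yields a linear representation of the estimator with weights that come from the expected network. Resampling a sampled network gives another sampled network, so the representation also applies to bootstrap draws and to random folds. This justifies both procedures under independent heteroskedastic errors. For general regressions with many parameters the pairs bootstrap can fail (El Karoui and Purdom 2018).

Section 2 sets up the model. Section 3 states the results, Section 4 gives illustrations, and Section 5 concludes. Proofs are collected in the supplementary material.

## 2 Regression analysis of a sampled network

### 2.1 Data structure

Let $V=\{1,\ldots,n\}$, and let $E$ be a finite multiset of potential edges that connects $V$. Edge $e$ is observed if $\omega_e=1$. The $\omega_e$ are independent Bernoulli variables with means $p_e\in(0,1]$. The *expected network* is the graph with edge weights $p_e$.

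Orient the edges arbitrarily. For $e=(i,j)$ put $\boldsymbol b_e:=\boldsymbol e_i-\boldsymbol e_j$, where $\boldsymbol e_i$ is the $i$th unit vector. Weights $w_e\ge0$ define a Laplacian and an effective resistance,
$$
\boldsymbol L_w:=\sum_e w_e\boldsymbol b_e\boldsymbol b_e',\qquad
R^w_{ij}:=(\boldsymbol e_i-\boldsymbol e_j)'\boldsymbol L_w^\dagger(\boldsymbol e_i-\boldsymbol e_j).
$$
We set $R^w_{ij}=\infty$ if no path of positive weights joins $i$ and $j$. Our measure of connectivity is
$$
\delta:=\max_{i,j}R^p_{ij}.
$$
If the expected network has degrees $d_i$ and spectral gap $\lambda_2$, then $\delta\le 2/(\lambda_2\min_i d_i)$. This inequality can be very loose.

**Example 1 (Erdős–Rényi graph).** If each pair is linked with probability $p$, then $\delta=2/(np)$. The observed graph is disconnected, with probability approaching one, when $np=o(\log n)$. □

### 2.2 Regression model and least-squares estimator

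The outcome on edge $e=(i,j)$ is
$$
y_e=\alpha_i-\alpha_j+u_e .
$$
The error vector $\boldsymbol u$ has mean zero and covariance matrix $\boldsymbol\Sigma$, and is independent of $\omega$. Covariates with known slopes can be absorbed in $y_e$.

The parameter of interest is $\Delta_{ij}:=\alpha_i-\alpha_j$, for $i\ne j$. If the sample connects $i$ and $j$, its least-squares estimator is
$$
\hat\Delta_{ij}:=(\boldsymbol e_i-\boldsymbol e_j)'\boldsymbol L_\omega^\dagger\sum_e\omega_e\boldsymbol b_e y_e .
$$
Otherwise we set $\hat\Delta_{ij}=0$. When $\boldsymbol\Sigma=\sigma^2\boldsymbol I$ and the two vertices are connected,
$$
\operatorname{var}(\hat\Delta_{ij}\mid\omega)=\sigma^2R^\omega_{ij}. \tag{1}
$$
We work with differences because a normalization that involves all $n$ effects cannot be imposed on a disconnected sample.

### 2.3 Two-way regression model

Take a population of workers, each matched to one firm in each of two periods. Differencing removes the worker effects, and every mover becomes an edge between two firms. Independent sampling of workers gives our model, with the firm effects as $\alpha_i$. The same holds for students who are taught by two teachers in succession. With three or more matches per worker, several edges are sampled jointly. We do not cover that case.

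## 3 Variance approximation and asymptotic analysis

### 3.1 Finite-sample bound

Our main result compares (1) with its counterpart in the expected network.

**Theorem 1 (Variance approximation).** *There is a universal constant $C$ such that, for every network with independent links and all $i\ne j$,*
$$
\mathbb E\left|\frac{R^p_{ij}}{R^\omega_{ij}}-1\right|\le C\delta^{1/5}.
$$
*More generally, if $w_e\ge0$ are independent weights with $\mathbb Ew_e=p_e$ and $\mathbb Ew_e^2\le vp_e$, then $\mathbb E|R^p_{ij}/R^w_{ij}-1|\le C(v\delta)^{1/6}$.*

The bound is relative, so it remains informative for pairs whose resistance is far below $\delta$. It implies that $\Delta_{ij}$ is identified with probability at least $1-C\delta^{1/5}$. If links are sampled at a common rate $p$, then $R^p_{ij}$ is the population resistance divided by $p$. For small $\delta$, sampling thus inflates the variance by the factor $1/p$, as it would for a sample mean.

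We have not optimized the constant or the exponent. Two vertices joined by many potential edges show that the exponent cannot exceed $1/2$.

**Example 1 (cont'd).** As soon as $np\to\infty$, we have $np\,R^\omega_{ij}\overset{p}{\to}2$. Below the connectivity threshold some other pairs have infinite resistance, so the conclusion cannot hold for all pairs simultaneously. □

The proof replaces expected weights by realized ones, beginning with the edges that matter most for the comparison of $i$ and $j$. A substantial loss of precision requires a boundary along which the realized links fall well short of their expectation. We show that two random walks can locate such a boundary with a probability that is large relative to the probability of the shortfall. This takes the place of a union bound over the network, which is why $n$ does not appear.

### 3.2 Large-sample analysis

Now consider a sequence of models.

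**Theorem 2 (Consistency).** *If $\delta\to0$ and $\|\boldsymbol\Sigma\|_2=O(1)$, then for every $\epsilon>0$,*
$$
\max_{i\ne j}\ \sup_{\boldsymbol\alpha}\ \mathbb P(|\hat\Delta_{ij}-\Delta_{ij}|>\epsilon)\to0 .
$$
*If $\delta\not\to0$ and $\boldsymbol u\sim N(\boldsymbol 0,\sigma^2\boldsymbol I)$ with $\sigma>0$ fixed, no estimator has this property, even when $\boldsymbol\alpha$ is restricted to $[0,1]^n$.*

Fix any sequence of pairs $(i,j)$ and drop their subscripts. Define the non-random weights
$$
g_e:=\boldsymbol b_e'\boldsymbol L_p^\dagger(\boldsymbol e_i-\boldsymbol e_j).
$$

**Theorem 3 (First-order representation).** *If $\delta\to0$ and $\|\boldsymbol\Sigma\|_2=O(1)$, then*
$$
\hat\Delta-\Delta=\sum_e\omega_eg_eu_e+o_p\big(\sqrt{R^p}\big).
$$

In the representation of Jochmans and Weidner (2019, Theorem 4), the leading term averages the errors on the edges of a single vertex. Here distant edges can contribute at first order, as they do when there are bottlenecks. Nevertheless, the first-order weight of an observation does not depend on which other observations were sampled.

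### 3.3 Resampling

We consider two schemes. In the *Poisson pairs bootstrap*, each observation is repeated an independent Poisson(1) number of times, and least squares gives $\hat\Delta^*$. In *sample splitting*, observations are assigned independently and uniformly to $k\ge2$ folds, with $k$ fixed. The fold estimates are $\hat\Delta_1,\ldots,\hat\Delta_k$, and $s^2$ is their sample variance. Let
$$
\Omega:=\sum_ep_eg_e^2\,\mathbb Eu_e^2 .
$$

**Theorem 4 (Limit distribution and resampling).** *Let $\delta\to0$. Suppose that the errors are independent, with uniformly bounded fourth moments and variances bounded away from zero. Then*

*(i) $(\hat\Delta-\Delta)/\sqrt\Omega\overset{d}{\to}N(0,1)$;*

*(ii) $\sup_x|\mathbb P(\hat\Delta^*-\hat\Delta\le x\mid\text{data})-\mathbb P(\hat\Delta-\Delta\le x)|\overset{p}{\to}0$;*

*(iii) $k^{-1}\sum_l\hat\Delta_l=\hat\Delta+o_p(\sqrt\Omega)$ and $\sqrt k(\hat\Delta-\Delta)/s\overset{d}{\to}t_{k-1}$.*

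Neither procedure uses the $p_e$. The observed graph may contain bridges, and the number of unidentified effects may diverge in the sample, in the folds, and in the bootstrap draws. Taking $p_e=1$ covers a non-random network. The statistic in (iii) is asymptotically that of Ibragimov and Müller (2010). Kline (2025) obtains independent estimates in a different way, by pruning the graph and packing spanning trees.

## 4 Illustrations

### 4.1 Teachers in schools

Let $n$ teachers work in two or more schools of size $t\ge2$. Colleagues are linked with probability $a$, and other pairs with probability $b$. The largest resistance is that between teachers at different schools,
$$
\delta=\frac{2(1-1/t)}{at+b(n-t)}+\frac{2}{tnb}.
$$
Our results apply whenever the expected number of links per teacher and the expected number of links leaving a school both diverge, at any rate. The second term is missed by an approximation based on degrees, and it can dominate.

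### 4.2 Local mobility

Place the vertices on a three-dimensional torus, with $\mu$ expected links between neighbors. Then $\lambda_2\asymp n^{-2/3}$, whereas $\delta\asymp1/\mu$. So $\mu\to\infty$ is enough. On a two-dimensional torus $\delta\asymp(\log n)/\mu$, and Theorem 2 shows that this logarithm is unavoidable.

### 4.3 Why the condition is global

Join $i$ and $j$ by $4^d$ disjoint chains of $4^d$ steps. Let each step consist of $d$ potential edges with $p_e=1/2$. All expected degrees are at least $d$, the resistance across every edge is at most $2/d$, and $R^p_{ij}=2/d$. Yet the sample connects $i$ and $j$ with probability at most $4^d\exp(-2^d)$, which tends to zero. In Theorem 1, $\delta$ therefore cannot be replaced by the resistance of the pair together with the resistances across edges.

## 5 Conclusion

With independent links, one feature of the expected network decides whether each difference of fixed effects can be learned. When its largest effective resistance vanishes, the sample delivers the precision that the expected network predicts, although it need not be connected. Under independent errors, the Poisson pairs bootstrap and random sample splitting are then valid. Jointly sampled links, estimated slopes, and the best exponent in Theorem 1 remain open.

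---

# SUPPLEMENTARY MATERIAL

## S.1 Notation

For $e=(x,y)$ write $\nabla_ef:=f_x-f_y$. For weights $c$ put
$$
\mathcal E_c(f,g):=\sum_ec_e\nabla_ef\,\nabla_eg,\qquad \mathcal E_c(f):=\mathcal E_c(f,f),\qquad c(F):=\sum_{e\in F}c_e .
$$
We call $\mathcal E_c(f)$ the energy of $f$. The edges with exactly one endpoint in $U$ form $\partial U$. Dirichlet's principle (Lyons and Peres 2016, Chapter 2) states that
$$
1/R^c_{ij}=\min\{\mathcal E_c(\phi):\phi_i=1,\ \phi_j=0\}, \tag{S.1}
$$
and the minimum is attained by a function with values in $[0,1]$. Hence $1/R^c_{ij}$ is concave, nondecreasing and homogeneous of degree one in $c$. Also,
$$
(f_x-f_y)^2\le\delta\,\mathcal E_c(f)\qquad\text{for all }f,x,y\text{ and all }c\ge p. \tag{S.2}
$$

The two lemmas below use $\delta$ only through (S.2), which remains true if two vertices are merged. They assume that $\delta\le\delta_0$, a sufficiently small universal constant. The letter $C$ denotes universal constants that may change from line to line.

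## S.2 Auxiliary results

Fix weights $c\ge p$, and consider the continuous-time random walk that crosses each incident edge $e$ at rate $c_e$. For disjoint nonempty sets $A,B\subset V$ and $\varphi\in\mathbb R^A$, taking a Schur complement gives
$$
q(\varphi):=\min\{\mathcal E_c(f):f|_A=\varphi,\ f|_B=0\}
=\sum_{\{x,y\}\subset A}\ell_{xy}(\varphi_x-\varphi_y)^2+\sum_{x\in A}\kappa_x\varphi_x^2 .
$$
The walk, watched only while in $A$ and killed on reaching $B$, has jump rates $\ell_{xy}\ge0$ and killing rates $\kappa_x\ge0$. In particular, $\kappa_x$ is at least the weight of the edges from $x$ to $B$. By (S.2), $q(\varphi)\ge\varphi_x^2/\delta$ for all $x\in A$.

Call $(A,B)$ *linked* if
$$
\ell(A_1,A_2):=\sum_{x\in A_1,\,y\in A_2}\ell_{xy}\ge\delta
$$
for every partition of $A$ into two nonempty sets.

Put $\tau:=\delta\log(1/\delta)$. A *trip* from $o$ is the walk started at $o$ and stopped at rate $1/(2\tau)$ while at $o$. A *tour* consists of $\lceil C_0\log(1/\delta)\rceil$ independent trips. Write $t_x$ for the time that it spends at $x$.

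**Lemma S.1 (Covering).** *There are universal constants $C_0,C_1$ with the following property. Let $(A,B)$ be linked, let $o\in A$, and let $\pi$ be a probability measure on $A$. Put $K:=\sum_x\kappa_x$ and $Y:=C_1K\delta\log^2(1/\delta)$. With probability at least $e^{-Y}$, a tour from $o$ avoids $B$, visits a set of $\pi$-measure at least $1-\delta$, and satisfies $\sum_x\kappa_xt_x\le Y$.*

The lemma refines the covering argument of Easo, Severo and Tassion (2025). The use of two spanning trees in Step 4 is theirs. The eigenvalue estimate in Step 3 is of the kind found in Lyons and Oveis Gharan (2018).

**PROOF OF LEMMA S.1 (COVERING)**

Kill the walk on $B$, and also at an additional rate $\kappa_x$ at each $x\in A$. Let $M$ be the matrix of the form $q(\varphi)+\sum_x\kappa_x\varphi_x^2$.

*Step 1: clocks.* Take a list $z_1=o,z_2,\ldots,z_N$ in $A$, with $N\ge2$ and repetitions allowed. Clock $k$ rings at rate $1/\tau$ while the walk is at $z_k$. Put
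$$
G:=\Big(M+\tau^{-1}\sum_k\boldsymbol e_{z_k}\boldsymbol e_{z_k}'\Big)^{-1},\qquad h:=\tau^{-1}G\sum_k\boldsymbol e_{z_k}.
$$
Then $G_{xx}\le\delta\le\tau$, and $h_x$ is the probability, starting from $x$, that a clock rings before the walk is killed.

The vector $h$ minimizes $\varphi'M\varphi+\tau^{-1}\sum_k(1-\varphi_{z_k})^2$. The minimum lies in $[0,2K]$, as $\varphi=1$ shows. Appending $x$ to the list raises it by $(1-h_x)^2/(\tau+G_{xx})$, which is at least $1/(8\tau)$ if $h_x<1/2$. So, after appending at most $16\tau K$ vertices, we may assume that $h\ge1/2$ on $A$.

The probability that clock $l$ is the next to ring after clock $k$ is $P_{kl}:=G_{z_kz_l}/\tau$. The matrix $P$ is symmetric and positive semi-definite. Its row sums are $h_{z_k}$, and $\operatorname{tr}P\le N/\log(1/\delta)$. View it as a weighted graph with Laplacian $\mathcal L:=\operatorname{diag}(h_{z_k})-P$.

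*Step 2: every cut of $P$ has weight at least $\delta^3$.* With $h\varphi$ denoting the pointwise product,
$$
(h\varphi)'G^{-1}(h\varphi)=\sum_{\{x,y\}}\ell_{xy}h_xh_y(\varphi_x-\varphi_y)^2+\tau^{-1}\sum_kh_{z_k}\varphi_{z_k}^2 . \tag{S.3}
$$
Completing the square shows that, for $v\in\mathbb R^N$,
$$
\tau^{-1}v'\mathcal Lv=\min_\varphi\Big\{\sum_{\{x,y\}}\ell_{xy}h_xh_y(\varphi_x-\varphi_y)^2+\tau^{-1}\sum_kh_{z_k}(\varphi_{z_k}-v_k)^2\Big\}.
$$
Let $v$ be a nonconstant vector of zeros and ones, and let $\varphi$ be the minimizer. Let $\tilde\varphi_x$ be the distance from $\varphi_x$ to $\{0,1\}$. By (S.3), the minimum is at least $(h\tilde\varphi)'G^{-1}(h\tilde\varphi)$. This is at least $1/(64\delta)$ if some $\tilde\varphi_x\ge1/4$.

Otherwise every $\varphi_x$ is within $1/4$ of zero or of one. If both cases occur, linkedness bounds the minimum below by $\delta/16$. If only one occurs, the second sum contributes at least $1/(4\tau)$. In all cases $v'\mathcal Lv\ge\delta^3$.

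*Step 3: spanning trees.* Let $0=\mu_0\le\cdots\le\mu_{N-1}$ be the eigenvalues of $\mathcal L$. Take a unit vector $v$ that sums to zero, and sort its entries. Step 2 gives $v'\mathcal Lv\ge\delta^3\sum_k(v_{k+1}-v_k)^2$. Telescoping $v_k|v_k|$ then gives
$$
\|v\|_\infty^2\le\sum_k(v_{k+1}-v_k)(|v_k|+|v_{k+1}|)\le2\,(v'\mathcal Lv/\delta^3)^{1/2}.
$$
Every $k$-dimensional subspace contains a unit vector with $\|v\|_\infty^2\ge k/N$. Hence $\mu_k\ge\delta^3k^2/(4N^2)$.

Because $\mathcal L\succeq I/2-P$, at most $4N/\log(1/\delta)$ eigenvalues are below $1/4$. By the matrix-tree theorem, the total weight of the spanning trees of $P$ is
$$
\mathsf T=\frac1N\prod_{k=1}^{N-1}\mu_k\ge\frac{e^{-12N}}N\prod_{k=1}^{N-1}\frac{k^2}{4N^2}\ge e^{-CN}.
$$

*Step 4: visiting the list.* For a multigraph $\Gamma$ on $\{1,\ldots,N\}$, let $P(\Gamma)$ be the product of its edge weights. Given spanning trees $T_1,T_2$, there is a subset $F\subset T_2$ with the same degree parities as $T_1$. The multigraph $\Gamma=T_1+F$ is connected, has even degrees, and has at most $2N$ edges.

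The pair $(T_1,T_2)$ is determined by $\Gamma$, by one of at most $4^N$ choices of $F$, and by the edge set $T_2\setminus F$. All edge sets together have weight $\prod_{k<l}(1+P_{kl})\le e^N$. Therefore
$$
\sum_\Gamma P(\Gamma)\ge(4e)^{-N}\mathsf T^2 .
$$
A trip can be generated by tossing a fair coin at each ring of clock 1 and stopping on heads. Choose an Euler circuit from vertex 1 in each $\Gamma$. With probability at least $4^{-N}P(\Gamma)$, the trip survives and its complete sequence of rings is that circuit. These events are disjoint. So the trip survives and visits the whole list with probability at least $e^{-CN}$.

*Step 5: covering $\pi$.* Put $r:=\lceil\tau K\rceil$. Since $K\ge1/\delta$, we have $r\le2\tau K$. Start the list with $o$ and $r$ independent draws from $\pi$. After Step 1 its length is at most $18r$. If $\mathcal R$ is the set visited by a trip, Step 4 gives
$$
\mathbb E[\pi(\mathcal R)^r;\ \text{survival}]\ge(2\rho)^r
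$$
for a universal $\rho\in(0,1/2)$. Thus, with probability at least $\rho^r$, the trip survives and $\pi(\mathcal R)\ge\rho$.

Take $C_0=1/\rho$, and apply this to successive trips, each time conditioning $\pi$ on the unvisited set. For $C_1$ large enough, the tour survives and covers mass $1-\delta$ with probability at least $2e^{-Y}$. The probability of surviving the additional killing while $\sum_x\kappa_xt_x>Y$ is at most $e^{-Y}$. Subtraction completes the proof. ∎

An *exploration* inspects the variables $\omega_e$ one at a time. The choice of the next edge, a number $s_e\in[-1,1]$ attached to it, and the decision to stop depend only on values inspected earlier. Let $S$ be the set of inspected edges. Define
$$
\xi_e:=\omega_e-p_e,\qquad a(f):=\sum_{e\in S}\xi_es_e\nabla_ef,\qquad
H_e:=\begin{cases}\omega_e,&e\in S,\\ p_e,&e\notin S.\end{cases}
$$
Call $e$ *confirmed* if $e\in S$ and $\omega_e=1$.

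**Lemma S.2 (Adaptive sums).** *Suppose that, when the exploration stops, every $\partial U$ without a confirmed edge satisfies*
$$
|a(1_U)|\le H(\partial U)\qquad\text{and}\qquad H(\partial U)\notin(0,1/2). \tag{S.4}
$$
*Then, for a universal $C_2$ and every function $\psi$ on $V$ that is determined by the inspected values,*
$$
\mathbb E|a(\psi)|\le C_2\,\delta^{1/5}\,\mathbb E[\mathcal E_H(\psi)+p(S)].
$$

**PROOF OF LEMMA S.2 (ADAPTIVE SUMS)**

Put $\eta:=\delta^{1/5}$, $\gamma:=\eta^2$ and $c:=p+\omega$. Note that $|\xi_e|\le c_e\le2$. Steps 1 to 3 and Step 5 hold for each fixed $\omega$.

*Step 1: decomposing $\psi$.* Let $\mathcal I$ be the set of integer-valued functions that are constant across every edge with $H_e>0$. By (S.4), $a$ vanishes on $\mathcal I$.

A *decomposition* is a function $\chi\in\psi/\eta+\mathcal I$, together with a finite list of *pieces* $f:V\to[0,1]$, such that

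- at each vertex at most one piece is *fractional*, meaning that its value lies in $(0,1)$;
- $\lfloor\chi\rfloor\le\sum_ff\le\lfloor\chi\rfloor+1$.

Its *cost* is $\sum_f\mathcal E_c(f)-4\delta N$, where $N$ counts the pieces that attain both zero and one. For any admissible $\chi$, shifted by an integer to be nonnegative, the slices $\min\{1,(\chi-k)_+\}$, $k=0,1,\ldots$, form a decomposition.

Where a piece is fractional, the other pieces sum to $\lfloor\chi\rfloor$. Fractional values can therefore be changed freely within $[0,1]$. A piece that does not attain both zero and one can be made constant and removed, with $\chi$ shifted if necessary. Any other piece can be made harmonic at its fractional vertices. Neither change raises the cost.

There are finitely many such harmonic functions, and each costs at least $1/\delta-4\delta>0$. So a decomposition of minimal cost exists in which all pieces are of this kind. Fix one. Put
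$$
x_e:=|\nabla_e\chi|,\qquad n_e:=\#\{f:|\nabla_ef|=1\},\qquad
Z:=c(S)+\gamma\sum_{e\notin S}c_ex_e^2+\gamma\sum_{e\in S}\omega_ex_e^2 .
$$
When $H_e>0$ we have $\gamma x_e^2=(\nabla_e\psi)^2$. Uninspected variables retain their original distribution given the exploration, and $\mathbb E\,\omega(S)=\mathbb E\,p(S)$. Hence
$$
\mathbb EZ\le2\,\mathbb E[\mathcal E_H(\psi)+p(S)]. \tag{S.5}
$$

*Step 2: consequences of minimality.* At most two pieces are fractional at an endpoint of a given edge $e$. The sum of $\nabla_ef$ over the pieces counted by $n_e$ is therefore within 4 of $\nabla_e\chi$. In particular, $n_e\ge x_e-4$.

The slices of $\chi$ have total energy at most $\sum_ec_e\min(x_e,x_e^2)$. Comparing costs and subtracting the contribution of $S$ gives
$$
\sum_f\sum_{e\notin S}c_e(\nabla_ef)^2\le\sum_{e\notin S}c_ex_e^2+4c(S)+4\delta N. \tag{S.6}
$$
Next, sort the values of the pieces at every vertex. This produces the slices of $\sum_ff$. On each edge, $\sum_f(\nabla_ef)^2$ does not increase, and it ends up at most $x_e+2$. So
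$$
\sum_ec_e(n_e-x_e-2)_+\le4\delta N. \tag{S.7}
$$
Suppose that two pieces had gradients $+1$ and $-1$ on a confirmed edge. Replacing them by their maximum and minimum would lower the cost by at least $2-8\delta$. Thus
$$
n_e\le x_e+4\qquad\text{for confirmed }e. \tag{S.8}
$$

Finally, let $f$ be a piece and put $K:=\mathcal E_c(f)\ge1/\delta$. We claim that $A=\{f\ge1/3\}$ and $B=\{f=0\}$ are linked, with $\sum_x\kappa_x\le9K$. The last bound follows from the test function $\min(3f,1)$. For linkedness, take a partition $A=A_1\cup A_2$.

If $f$ equals one somewhere in each part, let $v$ be the function of least energy that equals $f$ on $A_1$, $-f$ on $A_2$, and zero on $B$. Then
$$
\mathcal E_c(v_+)+\mathcal E_c(v_-)\le\mathcal E_c(v)\le K+4\ell(A_1,A_2).
$$
Replacing $f$ by $v_+$ and $v_-$ gives a decomposition with one more piece. Minimality forces $\ell(A_1,A_2)\ge\delta$.

If instead $f<1$ on $A_2$, say, then $f$ is harmonic there. This gives
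$$
\sum_{x\in A_2}\kappa_xf_x=\sum_{x\in A_2,\,y\in A_1}\ell_{xy}(f_y-f_x)\le\ell(A_1,A_2).
$$
It follows that $1/\delta\le q(1_{A_2})\le4\ell(A_1,A_2)$, which proves the claim.

The claim also holds for $1-f$. In the first case one replaces $f$ by $1-v_+$ and $1-v_-$, and $\chi$ by $\chi+1$.

*Step 3: reduction to exceptional pieces.* For a piece $f$, let $D$ be the set of edges in $S$ with $|\nabla_ef|=1$. Let $J$ be the set of edges in $S$ with a fractional endpoint. Put
$$
X:=\max\Big\{\Big|\sum_{e\in D}\xi_es_e\nabla_ef\Big|,\ \Big|\sum_{e\in D}\xi_e\Big|\Big\}.
$$
Then $X\le c(D)\le K$, $|a(f)|\le X+c(J)$ and $\sum_fc(J)\le2c(S)$. Moreover,
$$
|a(\psi)|=\eta|a(\chi)|\le\eta\sum_f|a(f)|+2\eta\,c(S). \tag{S.9}
$$

Call $f$ *sharp* if it takes no value in $[1/3,2/3]$, and in that case put $U:=\{f>2/3\}$. An edge lies in $\partial U$ for at most $n_e+2$ sharp pieces. Call a sharp piece *frozen* if $\partial U$ has no confirmed edge and $n_e\ge1/\gamma$ for all $e\in\partial U$. Let $\mathcal K$ and $\mathcal X$ be the sums of $K$ and $X$ over the pieces that are not frozen.

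For a frozen piece, (S.4) gives $|a(f)|\le H(\partial U)+c(J)$. It also gives $H(\partial U)\ge1/2$. Indeed, otherwise $1_U\in\mathcal I$, and deleting $f$ while replacing $\chi$ by $\chi-1_U$ would lower the cost.

If $n_e\ge1/\gamma\ge8$, then $n_e\le16\gamma x_e^2+2(n_e-x_e-2)_+$. To see this, distinguish whether or not $n_e\le2x_e+4$. So (S.7) yields
$$
\sum_{\text{frozen}}H(\partial U)\le32Z+16\delta N. \tag{S.10}
$$
The number of frozen pieces is at most twice this sum, and the number of other pieces is at most $\delta\mathcal K$. Hence $N\le CZ+2\delta\mathcal K$.

The edges of $S$ contribute at most $c(D)+c(J)$ to $K$, and $c(D)\le2\omega(D)+X$. By (S.6) and (S.8), $\mathcal K\le CZ/\gamma+4\delta N+\mathcal X$. Therefore
$$
\gamma\mathcal K\le CZ+2\gamma\mathcal X. \tag{S.11}
$$

Call a piece *exceptional* if all of the following hold:

- $X>\gamma K$;
- $X>20\,c(J)$;
- either it is not sharp, or $\partial U$ contains an edge with $n_e<X/\gamma$.

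The first condition implies $X>\gamma/\delta\ge10$. A piece that is neither frozen nor exceptional thus has $X\le\gamma K$, or $X\le20c(J)$, or $X\le\gamma n_e$ for some confirmed $e\in\partial U$. By (S.8), the pieces of the last kind contribute at most $\gamma\sum_{e\in S}\omega_en_e(n_e+2)\le CZ$ to $\mathcal X$. With (S.11), this gives $\mathcal X\le CZ+2\sum_{\text{exceptional}}X$. Combining this with (S.9) to (S.11),
$$
|a(\psi)|\le C\eta\Big(Z+\sum_{\text{exceptional}}X\Big). \tag{S.12}
$$

*Step 4: a statistic that does not depend on the decomposition.* Put $\beta:=\gamma/60$. For each edge $r$, taken in either orientation, run a tour in the network $c$ from its first endpoint and another from its second. Given $\omega$, the tours are independent.

Call an edge *testable* if one endpoint is visited only by the first tour, the other is visited only by the second, and each is occupied for a time of at most $\beta$. For such an edge, let $\zeta_e\in\{-1,1\}$ be the gradient of the indicator of the set visited by the first tour. For $r\in S$ define
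$$
\Lambda_r:=\sum_{m}\exp\Big(\sum_e(\beta m_e\xi_e-3\beta^2p_e)\Big).
$$
The inner sum is over testable edges inspected after $r$. The outer sum is over the four choices $m_e=1$, $m_e=-1$, $m_e=s_e\zeta_e$ and $m_e=-s_e\zeta_e$. Let
$$
W:=\sum_{r\in S}c_r\,\mathbb E[\Lambda_r\mid\omega],
$$
with both orientations included.

Up to a factor that is free of $\omega$, the likelihood of the two tours is $\prod_ec_e^{k_e}\exp(-c_eT_e)$. Here $k_e$ counts the crossings of $e$, and $T_e$ is the total time spent at its endpoints. So the $\omega_e$ remain independent given the tours. A testable edge has $k_e=0$ and $T_e\le2\beta$, and its conditional mean $\tilde p_e$ lies in $[p_e\exp(-2\beta),p_e]$. For $|u|\le\beta$,
$$
\log\mathbb E[\exp(u\xi_e)\mid\text{tours}]\le\tilde p_e(u+u^2)-up_e\le3\beta^2p_e .
$$
Given the tours, each of the four exponentials is therefore a supermartingale along the exploration. It equals one just after $r$ is inspected. Optional stopping gives
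$$
\mathbb EW\le8\,\mathbb E\,c(S)=16\,\mathbb E\,p(S). \tag{S.13}
$$

*Step 5: $W$ dominates the exceptional pieces.* Fix an exceptional piece. Its *anchors* are the earliest inspected edges of $D$, taken until their $c$-weight reaches one. Their total weight lies in $[1,3]$. Orient them from $\{f=1\}$ to $\{f=0\}$.

Mark two vertices $y$ and $z$. If the piece is not sharp, let $y=z$ be a vertex where $f\in[1/3,2/3]$. If it is sharp, let $y\in U$ and $z\notin U$ be the endpoints of an edge with $n_e<X/\gamma$.

For an anchor $r$, apply Lemma S.1 to the first tour and the linked pair $(\{f\ge1/3\},\{f=0\})$. Let $\pi$ put mass $1/2$ on $y$ and spread the rest over the endpoints of $D$ in $\{f=1\}$, in proportion to $c_e$. Do the same for the second tour, with $1-f$ and $z$. Put $Y:=9C_1K\delta\log^2(1/\delta)$. We obtain an event $\mathcal G_{f,r}$, of probability at least $e^{-2Y}$, on which

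- the first tour visits $y$ and avoids $\{f=0\}$;
- the second tour visits $z$ and avoids $\{f=1\}$;
- the edges of $D$ that are not testable have $c$-weight at most $4\delta K+2Y/\beta$.

The last statement uses that $\kappa_x$ dominates the weight of the edges of $D$ at $x$. Because $\beta\gamma=\delta^{4/5}/60$, for small $\delta_0$ we have
$$
4\delta K+2Y/\beta\le\gamma K/20\le X/20 .
$$

On $\mathcal G_{f,r}$, every testable edge of $S$ lies in $D\cup J$, and those in $D$ have $\zeta_e=\nabla_ef$. For one of the four choices of $m$, the exponent in $\Lambda_r$ is thus at least
$$
\beta\big(X-X/20-3-c(J)\big)-3\beta^2\big(K+c(J)\big)\ge\beta X/2\ge\beta\gamma K/2 .
$$

We next bound the number of exceptional pieces $\tilde f$ with anchor $r$ for which $\mathcal G_{\tilde f,r}$ occurs together with $\mathcal G_{f,r}$. Each has $\tilde f_y>0$ and $\tilde f_z<1$. If $y=z$, it is fractional at that vertex, so it is $f$ itself. Otherwise all but two such pieces are counted by $n_e$ for the marked edge. In both cases there are at most $X/\gamma+2\le3K^2$ of them.

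Dividing $\Lambda_r$ equally among the pieces whose events occur, and summing over anchors, gives
$$
W\ge\sum_{\text{exceptional}}\frac{\exp(\beta\gamma K/2-2Y)}{3K^2}
\ge\sum_{\text{exceptional}}\frac{\exp(K^{1/5}/240)}{3K^2}
\ge\sum_{\text{exceptional}}X .
$$
Here we used $2Y\le\beta\gamma K/4$, $K\ge1/\delta\ge1/\delta_0$ and $X\le K$. The lemma follows from (S.5), (S.12) and (S.13). ∎

## S.3 Proofs of the theorems

**PROOF OF THEOREM 1 (VARIANCE APPROXIMATION)**

Drop the subscripts $ij$. Concavity gives $\mathbb E[1/R^\omega]\le1/R^p$, so the left-hand side of the theorem is at most 2. We may therefore assume that $\delta$ is as small as needed. Put $\epsilon:=8C_2\delta^{1/5}\le1/4$. The main task is to show that
$$
(1+\epsilon)\,\mathbb E[1/R^\omega]\ge1/R^p. \tag{S.14}
$$

*Step 1: an interpolation.* Put $\tilde\xi_e:=(1+\epsilon)\omega_e-p_e$. Given an inspected set $S$, numbers $s_e$, and a level $\theta\in[0,1]$, define
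$$
F(\phi):=\mathcal E_p(\phi)+\sum_{e\in S}\tilde\xi_e(\nabla_e\phi-\theta s_e)^2
$$
on functions with $\phi_i=1$ and $\phi_j=0$. Its quadratic part is $\mathcal E_{\tilde H}$, where $\tilde H_e=(1+\epsilon)\omega_e$ on $S$ and $\tilde H_e=p_e$ elsewhere. So $F$ is convex, and $\phi$ minimizes it if and only if
$$
\mathcal E_{\tilde H}(\phi,f)=\theta\,\tilde a(f),\qquad \tilde a(f):=\sum_{e\in S}\tilde\xi_es_e\nabla_ef, \tag{S.15}
$$
for all $f$ that vanish at $i$ and $j$.

We lower $\theta$ from one to zero while maintaining a minimizer with $|\nabla_e\phi|\le\theta$ for all $e\notin S$. Start from $S=\varnothing$ and the minimizer of $\mathcal E_p$. At a level $\theta>0$, apply the following rules until neither applies, breaking ties in a fixed way.

(a) If $e\notin S$ has $|\nabla_e\phi|=\theta$, inspect it.

(b) If $U\subset V\setminus\{i,j\}$ has no confirmed boundary edge and $0<p(\partial U\setminus S)<1/2$, inspect all of $\partial U\setminus S$.

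Each inspected edge receives $s_e:=\nabla_e\phi/\theta$, which is then kept fixed. The term that it adds to $F$ vanishes to second order at $\phi$, so $\phi$ remains a minimizer.

By (S.15), $\psi:=(\phi-\phi^0)/\theta$ solves $\mathcal E_{\tilde H}(\psi,f)=\tilde a(f)$, where $\phi^0$ is any minimizer of $\mathcal E_{\tilde H}$ with the same values at $i$ and $j$. Lower $\theta$, moving $\phi$ according to $d\phi/d\theta=\psi$, until rule (a) applies again or $\theta=0$. This preserves (S.15). There are finitely many stages, because each one before the last ends with an inspection.

Let $\Phi(\theta)$ be the minimum of $F$ along this path. Then $\Phi(1)=1/R^p$. At $\theta=0$ all uninspected edges have zero gradient. By (S.15), $\phi$ then minimizes $\mathcal E_\omega$, and $\Phi(0)=(1+\epsilon)/R^\omega$. The derivative
$$
\Phi'(\theta)=-2\sum_{e\in S}\tilde\xi_es_e(\nabla_e\phi-\theta s_e)
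$$
is continuous across inspections, is piecewise linear, and vanishes at $\theta=1$. With $Q:=\tilde a(\psi)=\mathcal E_{\tilde H}(\psi)$,
$$
\Phi''(\theta)=2\sum_{e\in S}\tilde\xi_es_e^2-2Q,\qquad
\Phi(0)-\Phi(1)=\int_0^1\theta\,\Phi''(\theta)\,d\theta .
$$
So (S.14) follows if $\mathbb E\Phi''(\theta)\ge0$ for almost every $\theta$.

*Step 2: convexity in mean.* Fix $\theta\in(0,1)$. The inspections made at levels of at least $\theta$ form an exploration. Put $\mathcal D:=\mathbb E\sum_{e\in S}p_es_e^2$. Then $\mathbb E\sum_{e\in S}\tilde\xi_es_e^2=\epsilon\mathcal D$.

Merge $i$ and $j$, and count the components formed by the edges with $H_e>0$. This number never falls. Each use of rule (b) inspects $p$-weight less than $1/2$, and raises the number with conditional probability at least $1/2$. If there are several components, the boundary of each lies in $S$ and has $p$-weight at least $1/\delta$, by (S.2). There are then at most $2\delta p(S)$ components.

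Rule (b) thus inspects an expected weight of at most $2\delta\,\mathbb E\,p(S)$. Edges inspected under rule (a) have $s_e^2=1$. Hence $\mathbb E\,p(S)\le2\mathcal D$.

In the merged graph, rule (b) ensures the second part of (S.4). For the first part, we may take complements so that $U$ excludes the merged vertex. If $\partial U$ has no confirmed edge, then $a(1_U)=\tilde a(1_U)$. By (S.15) and $|\nabla_e\phi|\le\theta$ off $S$, this is at most $H(\partial U)$ in absolute value. Lemma S.2 therefore applies to $\psi$, which vanishes at $i$ and $j$.

Now $\mathcal E_H(\psi)\le Q$, and
$$
Q=a(\psi)+\epsilon\sum_{e\in S}\omega_es_e\nabla_e\psi\le a(\psi)+\frac Q4+\epsilon^2\sum_{e\in S}\omega_es_e^2 .
$$
Taking expectations,
$$
\mathbb EQ\le\frac\epsilon8(\mathbb EQ+2\mathcal D)+\frac{\mathbb EQ}4+\epsilon^2\mathcal D .
$$
As $\epsilon\le1/4$, this gives $\mathbb EQ\le\epsilon\mathcal D$. So $\mathbb E\Phi''(\theta)\ge0$, and (S.14) holds.

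*Step 3: concentration.* Let $\phi$ minimize (S.1) for the weights $p$, and put $T:=\mathcal E_\omega(\phi)$. Then $T\ge1/R^\omega$ and $\mathbb ET=1/R^p$. Since $|\nabla_e\phi|\le1$, we also have $\operatorname{var}(T)\le1/R^p$. Consequently,
$$
\mathbb E|R^p/R^\omega-1|\le R^p\,\mathbb E[T-1/R^\omega]+R^p\,\mathbb E|T-\mathbb ET|\le\epsilon+\sqrt\delta .
$$

*Step 4: general weights.* Suppose first that the weights lie in $[0,1]$. Given the weights, draw Bernoulli variables with these means. Jensen's inequality shows that (S.14) holds for the weights as well.

In general, we may assume that $v\delta$ is small. Put $m:=v(v\delta)^{-1/6}\ge2v$. The weights $\min(w_e,m)/m$ lie in $[0,1]$ and have means of at least $p_e(1-v/m)/m$. The largest resistance of their expected network is at most $2m\delta$. Hence
$$
\mathbb E[R^p/R^w]\ge(1-v/m)\big(1-C(m\delta)^{1/5}\big)\ge1-C(v\delta)^{1/6}.
$$
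Step 3 applies with $\operatorname{var}(T)\le v/R^p$. ∎

**PROOF OF THEOREM 2 (CONSISTENCY)**

If $\delta\to0$, Theorem 1 gives $\max_{i\ne j}\mathbb P(R^\omega_{ij}>2\delta)\to0$. When $R^\omega_{ij}\le2\delta$, the estimator is conditionally unbiased with variance at most $2\delta\|\boldsymbol\Sigma\|_2$. Chebyshev's inequality proves the first claim.

For the converse, choose a pair with $R^p_{ij}=\delta$, and let $\phi\in[0,1]^n$ minimize (S.1). The parameters $\boldsymbol\alpha=\boldsymbol 0$ and $\boldsymbol\alpha=\phi$ give $\Delta_{ij}=0$ and $\Delta_{ij}=1$. The Kullback–Leibler divergence between the two laws of the data is $\mathcal E_p(\phi)/(2\sigma^2)=1/(2\sigma^2\delta)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\exp(-1/(2\sigma^2\delta))$. This is bounded away from zero along a subsequence. ∎

**PROOF OF THEOREM 3 (FIRST-ORDER REPRESENTATION)**

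For later use, consider general weights as in Theorem 1, with $v$ bounded. With probability approaching one they connect $i$ and $j$. On that event the weighted least-squares error is $\sum_ew_eg^w_eu_e$, where $g_e^w:=\boldsymbol b_e'\boldsymbol L_w^\dagger(\boldsymbol e_i-\boldsymbol e_j)$. Because $\boldsymbol e_i-\boldsymbol e_j$ lies in the range of $\boldsymbol L_w$,
$$
\sum_ew_e(g^w_e)^2=R^w,\qquad\sum_ew_eg_e^wg_e=R^p .
$$
The minimizer in (S.1) for the weights $p$ has gradient $g_e/R^p$. So $|g_e|\le R^p$, and
$$
\sum_ep_eg_e^2=R^p,\qquad\sum_ep_eg_e^4\le(R^p)^3\le\delta(R^p)^2. \tag{S.16}
$$
It follows that $\sum_ew_eg_e^2=R^p(1+o_p(1))$. Together with Theorem 1, this gives
$$
\sum_ew_e(g^w_e-g_e)^2=R^w-2R^p+\sum_ew_eg_e^2=o_p(R^p). \tag{S.17}
$$
For $w=\omega$, the remainder in the theorem has conditional second moment at most $\|\boldsymbol\Sigma\|_2$ times (S.17). ∎

**PROOF OF THEOREM 4 (LIMIT DISTRIBUTION AND RESAMPLING)**

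*(i)* The variables $\omega_eg_eu_e$ are independent and centered, with total variance $\Omega\asymp R^p$. By (S.16), their fourth moments sum to $o(\Omega^2)$. Apply Lyapunov's theorem and Theorem 3.

*(ii)* The bootstrap uses the weights $w_e=\omega_e\nu_e$, with $\nu_e$ independent Poisson(1). These satisfy Theorem 1 with $v=2$. As they are unbounded, we first strengthen (S.17) to
$$
\sum_ew_e^2(g_e^w-g_e)^2=o_p(R^p). \tag{S.18}
$$
For any fixed $m\ge1$, the edges with $w_e\le m$ contribute $o_p(R^p)$. Put $\epsilon_m:=\mathbb E[\nu_e^2;\nu_e>m]$. Then $\mathbb E\sum_{w_e>m}w_e^2g_e^2=\epsilon_mR^p$.

Let $\phi^w$ minimize (S.1) for the weights $w$. For $w_e>0$, $(\nabla_e\phi^w)^2$ is the derivative of the concave function $w_e\mapsto1/R^w$, so it is nonincreasing in $w_e$. Since $\mathbb P(w_e=1)\ge p_e/3$,
$$
\mathbb E[w_e^2(\nabla_e\phi^w)^2;\,w_e>m]\le p_e\epsilon_m\,\mathbb E[(\nabla_e\phi^w)^2\mid w_e=1]\le3\epsilon_m\,\mathbb E[w_e(\nabla_e\phi^w)^2].
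$$
The sum over $e$ is at most $3\epsilon_m/R^p$. When $i$ and $j$ are connected, $g_e^w=R^w\nabla_e\phi^w$ on the edges of positive weight, and $R^w/R^p\overset{p}{\to}1$. Letting $m\to\infty$ proves (S.18).

By (S.18) and Theorem 3,
$$
\hat\Delta^*-\hat\Delta=\sum_e(\nu_e-1)\omega_eg_eu_e+o_p(\sqrt\Omega).
$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. From (S.16),
$$
\Omega^{-1}\sum_e\omega_eg_e^2u_e^2\overset{p}{\to}1,\qquad\Omega^{-2}\sum_e\omega_eg_e^4u_e^4\overset{p}{\to}0 .
$$
Lyapunov's theorem, applied conditionally, gives the same normal limit as in (i). The limit is continuous, so the distribution functions converge uniformly.

*(iii)* Let $\omega_e^l$ indicate that edge $e$ is observed and assigned to fold $l$. Each fold is a network with independent links and probabilities $p_e/k$. Its expected network has largest resistance $k\delta\to0$. Theorem 3 gives
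$$
\hat\Delta_l-\Delta=k\sum_e\omega_e^lg_eu_e+o_p(\sqrt\Omega).
$$
Averaging over $l$ proves the first claim. The vector of leading terms is a sum over $e$ of independent centered vectors. Its covariance matrix is $k\Omega\boldsymbol I_k$, because no edge belongs to two folds. By (S.16) and Lyapunov's theorem, the variables $(\hat\Delta_l-\Delta)/\sqrt{k\Omega}$ converge jointly to independent standard normals. The continuous mapping theorem gives the $t_{k-1}$ limit. ∎
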